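# The Price of Betting in Sequential Decisions on Language Model Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions about a language model update can be made by labelling prompts from a fixed pool and betting on each new label. We ask how many labels are lost by insisting on a betting test. Suppose that the outcomes are bounded and independent, and that some valid procedure, however adaptive, reaches a decision after labelling a fraction $f$ of the pool. We show that, to first order as the level tends to zero, a betting procedure reaches it with the fraction $\omega(f)=1+(1-f)^2\log(1-f)/f$. This bound cannot be improved for any $f$. Betting therefore needs at most $3/2$ times as many labels as the best procedure, and the constant is sharp. The procedure that attains the bound first labels some prompts without betting on them. There is no loss for one-sided decisions with binary outcomes, or when the margin, counted in prompts, is large compared with the logarithm of the inverse level. In contrast, every outcome distribution with three or more values incurs a loss at some threshold and level.

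## 1 Introduction

An update of a large language model (LLM) is usually assessed on a fixed pool of prompts. An LLM judge predicts the outcome of every prompt, and humans label as few prompts as will support a decision. Zhou, Xie and Liu (2026) proposed the procedure SOLD for this task. It bets on the prediction-powered estimate (Angelopoulos et al., 2023) given by each label, and it chooses the prompts so that its wealth grows fastest. They prove that SOLD needs the fewest draws among procedures that are valid under a class of label processes, and they note that the least favourable process need not come from any pool.

We study the cost of guarding against such processes. The outcomes of a pool are fixed before labelling starts. A betting test, whose wealth is a supermartingale under every null pool, remains valid even if an adversary rewrites the unlabelled outcomes after each draw, provided that the pool stays in the null hypothesis. A developer does not need this protection. How many labels does it cost?

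Earlier results suggest that the cost is small. For independent observations of a bounded mean, betting is optimal or nearly so in several senses (Shekhar and Ramdas, 2023; Clerico, 2024). Waudby-Smith and Ramdas (2024) and Stark (2023) bet on labels drawn without replacement, and Shekhar et al. (2023) and Z. Zhou et al. (2026) add unequal probabilities and predictions. Hsu and Shekhar (2026) choose the prompts by their growth rate.

Closest to our question, Martinez-Taboada and Ramdas (2026) show that betting attains the Gaussian benchmark at a fixed level under uniform sampling without replacement. For independent observations they also attain the large-deviation benchmark. Shekhar and Ramdas (2026) determine, up to constants, the width of the best confidence interval under uniform sampling without replacement at very small levels. Ramdas et al. (2022) show that supermartingales can be powerless for a different null hypothesis, exchangeability. To our knowledge, no earlier work proves that betting on the mean of a pool loses labels, or bounds the loss against all adaptive procedures.

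We determine the worst-case loss exactly. We first reduce an arbitrary valid procedure to a test based on one random sample (Proposition 1). We then convert this test into a sequence of bets, which raises the labelled fraction from $f$ to at most $\omega(f)\le3f/2$ (Theorem 1). No betting procedure can guarantee less, whatever its designs, predictions and bets (Theorem 2). With equal numbers of labels, betting can even gather an arbitrarily small proportion of the available evidence. The large-deviation efficiency of betting therefore does not extend to finite pools.

Section 2 introduces the problem and the two tests, Section 3 gives the theory, and Section 4 discusses its scope. The supplement contains the proofs, in the order of the statements.

## 2 Methodology

### 2.1 Problem setup

A pool has $N$ prompts. Their outcomes $Y(x)$ lie in a finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. Write $Y_+=Y$ and $Y_-=1-Y$, and consider the null hypotheses
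$$H_k:\ \sum_xY_k(x)\le D_k,\qquad k\in\{+,-\}.$$
A decision asserts that $H_k$ is false for every $k$ in a nonempty set $K$. The setting of SOLD gives $\mathcal Y=\{0,\frac12,1\}$ after rescaling and removing the prompts whose outcomes are known. The decisions improved, worsened and negligible correspond to $K=\{+\}$, $\{-\}$ and $\{+,-\}$. Graded scores give other sets $\mathcal Y$.

A procedure draws prompts one at a time, using earlier labels and independent randomisation, and may declare the decision at any time. It has *budget* $n$ if it labels at most $n$ distinct prompts, so repeated draws are free. It is *valid* if it declares with probability at most $\alpha$ under every pool that satisfies $H_k$ for some $k\in K$.

A *betting procedure* keeps, for each $k\in K$, a wealth that starts at one and is a nonnegative supermartingale, with respect to the history of the draws, under every pool in $H_k$. It rejects $H_k$ when this wealth reaches $1/\alpha$, or when the labelled values of $Y_k$ already sum to more than $D_k$. We call the latter a read-off. It declares once every $H_k$ with $k\in K$ is rejected. Such a procedure is valid by the inequality of Ville (1939). The definition places no restriction on the form of the bets, and it includes SOLD.

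To compare procedures, we generate the outcomes independently, with $Y(x)\sim F_x$. These distributions may be the judge's probabilities, and procedures may depend on them. Write
$$a=\log(1/\alpha),\qquad \Delta_k=\sum_x\mathbb E\,Y_k(x)-D_k,$$
and call $\Delta_k$ the margin. A sequence of problems is *regular* if, for some $\eta\in(0,1)$ and every $k\in K$,
$$a\to\infty,\qquad \Delta_k\to\infty,\qquad \sum_x\operatorname{Var}Y(x)=o(\Delta_k^2),\qquad D_k\ge\eta N.$$
The second and third conditions make the decision correct with probability tending to one. The set $\mathcal Y$ may change along the sequence, all the $F_x$ may differ, and $a$ may grow at any rate relative to $N$. We drop the index $k$ when discussing one hypothesis.

### 2.2 One-shot test

Include each prompt independently in a set $A$ with probability $\pi(x)$. Choose $\lambda>0$ and predictions $v(x)\in[0,1]$ that satisfy the floor
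$$\pi(x)\ge1-e^{-\lambda v(x)}.\tag{1}$$
With $\zeta(x)=\lambda\{Y(x)-v(x)\}$, let
$$E=\exp\Big[\lambda\Big\{\sum_xv(x)-D\Big\}\Big]\prod_{x\in A}\Big\{1+\frac{e^{\zeta(x)}-1}{\pi(x)}\Big\}.\tag{2}$$
By (1), $E\ge0$. For a fixed pool its expectation is at most $\exp[\lambda\{\sum_xY(x)-D\}]$, so rejecting when $E\ge1/\alpha$ is valid. The factors apply the prediction-powered correction to $e^{\lambda Y(x)}$, as Csillag et al. (2025) do for e-values. The floor has the negative-exponential form used in election audits by Aslam et al. (2008).

When $Y(x)\sim F_x$, the mean of $\log E$ is $\lambda\Delta-\sum_x\mathbb E\,c\{\pi(x),\zeta(x)\}$, where
$$c(\pi,\zeta)=\zeta-\pi\log\Big(1+\frac{e^\zeta-1}{\pi}\Big),\qquad c(0,\zeta)=\zeta.$$
Let $C_{k,x}(\pi,\lambda)$ be the minimum of $\mathbb E\,c[\pi,\lambda\{Y_k(x)-v\}]$ over $v\in[0,1]$ satisfying (1). We call $C_k(\pi,\lambda)=\sum_xC_{k,x}\{\pi(x),\lambda\}$ the cost, and we write $|\pi|=\sum_x\pi(x)$. For equal probabilities, $\lambda\Delta-C$ has the form of the dual rate function of Shekhar and Ramdas (2026).

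### 2.3 Clock betting test

Give the prompts independent clocks $\tau(x)$, with $\Pr\{\tau(x)>s\}=S_x(s)$ and continuous hazard $\rho_x(s)>0$ for $0\le s\le1$. Prompts with $\tau(x)=0$ are labelled first, without a bet. Those with $0<\tau(x)\le1$ are labelled as their clocks ring. Choose $\lambda>0$ and continuous predictions $v_x(s)\in[0,1]$ with $\lambda v_x(s)<\rho_x(s)$.

Suppose that a clock rings at time $s$, and let $U$ be the set of prompts not yet labelled. The drawn prompt $X$ equals $x\in U$ with probability $\rho_x/\rho_U$, where $\rho_U=\sum_{x\in U}\rho_x$ and we omit the argument $s$. Let
$$Z=\sum_{x\notin U}Y(x)+\sum_{x\in U}v_x+\frac{Y(X)-v_X}{\rho_X/\rho_U},\qquad B=\sum_{x\in U}(\rho_x-\lambda v_x)+\lambda\Big\{D-\sum_{x\notin U}Y(x)\Big\}.$$
Here $Z$ is the usual prediction-powered estimate of the total under sampling without replacement (Z. Zhou et al., 2026; Wu et al., 2026), and $B>0$ until a read-off. The wealth $W$ is multiplied by
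$$1+\frac{\lambda}{B}(Z-D)=\frac{\rho_U}{B}\Big[1+\frac{\lambda\{Y(X)-v_X\}}{\rho_X}\Big].\tag{3}$$
This factor is positive. Given $s$ and the past, $Z$ has mean $\sum_xY(x)$, so $W$ is a supermartingale under every null pool. Two tests can share the clocks, each with its own $\lambda$ and predictions.

To imitate a one-shot test with $\pi=\pi(x)\in(0,1)$, put $z=-\log(1-\pi)$ and use
$$S_x(s)=\frac{(1-\pi)z}{\pi}\,e^{-zs},\qquad v_x(s)=v(x).\tag{4}$$
Since $S_x(0)<1$, this clock has a head start. It labels $x$ with probability
$$\omega(\pi)=1+\frac{(1-\pi)^2}{\pi}\log(1-\pi)=\frac32\pi-\sum_{j\ge2}\frac{2\pi^j}{j^3-j}.\tag{5}$$
The series shows that $\omega$ is concave and increasing on $[0,1]$, with $\omega(1)=1$ and $\pi\le\omega(\pi)\le3\pi/2$. For example, $\omega(0.1)\approx0.147$ and $\omega(0.5)\approx0.653$.

## 3 Theoretical analysis

Section 3.1 bounds the price of betting, Section 3.2 shows that the bound is sharp, and Section 3.3 shows that independence is needed.

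### 3.1 Upper bound

Throughout this subsection the sequence of problems is regular, and some valid procedure with budget $n$, where $1\le n\le N$, declares with probability bounded away from zero.

**Proposition 1 (Reduction to one sample).** *For every $\varepsilon>0$, eventually there are probabilities $\pi(x)$ and positive numbers $\lambda_k=O(a/\Delta_k)$ such that*
$$|\pi|\le(1+\varepsilon)n,\qquad a+C_k(\pi,\lambda_k)\le(1+\varepsilon)\lambda_k\Delta_k\quad(k\in K).$$

The proof is a change of measure in the tradition of Chernoff (1959). The difficulty is that a null pool must be fixed before the procedure chooses its prompts. We show that a bounded number of distributions on pools suffices against all possible labelled sets.

**Theorem 1 (Price of betting).** *For every $\varepsilon>0$, there is a clock betting procedure that declares with probability tending to one and has budget*

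*(a) $(1+\varepsilon)N\omega(n/N)$, which is at most $\frac32(1+\varepsilon)n$;*

*(b) $(1+\varepsilon)n$, if $\log(1/\alpha)=o(\Delta_k)$ for every $k\in K$;*

*(c) $(1+\varepsilon)n$, if $\mathcal Y=\{0,1\}$ and $K$ has one element.*

The two procedures have the same level and the same hypotheses. Parts (a) and (b) cover all three decisions. Part (c) covers a one-sided test of the accuracy of a single model, with any judge.

The constant $3/2$ has a simple interpretation. A labelled prompt is evidence about the other prompts, and it also ceases to be unknown. The one-shot test has the second benefit of its whole sample when it weighs each label. A betting test has it only for the earlier labels, on average half of the sample. For small $\pi$, the head start in (4) has probability about $\pi/2$ and supplies the missing half.

### 3.2 Lower bound and sharpness

We now take $K=\{+\}$, $F_x=F$, $D=N\delta$ and $a=bN$, and let $N\to\infty$ with $\mathcal Y$, $F$, $\delta$ and $b>0$ fixed. Write $\mu(R)$ for the mean of a distribution $R$ on $\mathcal Y$, and $m=\mu(F)$. The sequence is regular when $0<\delta<m$. Let
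$$J(d)=\min_{\mu(R)\le d}\mathrm{KL}(F\,\|\,R),\qquad G(g)=\int_0^gJ\Big(\frac{\delta-sm}{1-s}\Big)\,ds .$$

**Proposition 2 (Growth bound).** *If $0<gm<\delta<m$ and $b>G(g)$, every betting procedure with budget $gN$ declares with probability tending to zero.*

The minimum is inside the integral because the least favourable pool can be chosen again after every label. This is an instance of the fork-convexity argument of Ramdas et al. (2022).

Say that a problem *separates $f$ from $g$* if two statements hold. A valid test with budget $\{f+o(1)\}N$ declares with probability tending to one, and every betting procedure with budget $gN$ declares with probability tending to zero.

**Theorem 2 (Sharpness).** *Let $0<f<1$.*

*(a) For every $g\in(f,\omega(f))$, there are a set $\mathcal Y$ of three values and $F$, $\delta$ and $b$ that separate $f$ from $g$.*

*(b) For every $F$ with at least three support points, there are $\delta$ arbitrarily close to $m$, and $b$, that separate $f$ from some $g>f$.*

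*(c) For every $\vartheta\in(0,1)$, some problem separates $f$ from some $g>f$ even when the betting procedures are allowed the level $\alpha^\vartheta$.*

Part (a) shows that $\omega$ cannot be lowered at any point. Letting $f\to0$ shows that $3/2$ is the best constant. Part (b) applies to the three outcomes of an update, so Theorem 1(c) does not extend from one model to the comparison of two. Part (c) shows that no constant bounds the loss of evidence at a given number of labels.

Anytime validity is not the cause of these losses. The process that is zero until the sample is complete and then equals (2) has expectation at most one at every stopping time under the null hypothesis.

### 3.3 Dependent outcomes

**Proposition 3.** *Split the pool into independent pairs, each with outcomes $(0,1)$ or $(1,0)$ with equal probability. Let $K=\{+\}$ and $D=N(1/2-\gamma)$, with $0<\gamma<1/8$ fixed, $a\to\infty$ and $a=o(N)$. A valid test with budget $a/\gamma+2$ declares with probability one. Every betting procedure with budget $a/(16\gamma^2)$ declares with probability tending to zero.*

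The price of betting on one label at a time is thus unbounded for dependent outcomes, even binary ones.

## 4 Discussion

The results both support and limit the use of betting for model updates. Take any valid procedure, including one that uses the fact that the outcomes are fixed. When the margin is large compared with $\log(1/\alpha)$, it cannot save a constant proportion of the labels of the best betting procedure. Otherwise it can save up to one third.

Several questions remain. Our results are of first order as $\alpha\to0$, and we have not measured the loss at conventional levels. The procedures of Theorem 1 are valid for every pool, but their efficiency uses the distributions $F_x$. The examples in Theorem 2(a) have unequally spaced outcomes. For the equally spaced outcomes of SOLD, we show that the worst price exceeds $1$ and is at most $3/2$, but we do not determine it.

## Supplement: proofs

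### S1 Preliminaries

Write $\mathrm{kl}$ for the divergence between Bernoulli distributions, and $\kappa=\pi/(1-\pi)=e^z-1$. Direct calculation gives
$$c(\pi,\zeta)=\mathrm{kl}\{\pi,\,1-(1-\pi)e^{-\zeta}\},\qquad \partial_\zeta c=\frac{1-e^{-\zeta}}{1-e^{-\zeta}+\kappa}=(1-\pi)\Big(1-\frac{e^z-1}{e^{z+\zeta}-1}\Big).\tag{S1}$$
The floor (1) ensures that $\zeta\ge-z$. We often compare two costs that vanish at $\zeta=0$ and whose derivatives have the sign of $\zeta$. It then suffices to compare the absolute values of the derivatives. We also use the function $\chi(t)=t/(1-e^{-t})$, which is increasing on $\mathbb R$ and lies between $1$ and $1+t$.

With $q=(1-\pi)e^{\lambda v}$, the cost of a prompt is the minimum of $\mathbb E\,\mathrm{kl}(\pi,1-qe^{-\lambda Y})$ over $1-\pi\le q\le\min\{1,(1-\pi)e^\lambda\}$. The objective is jointly convex and lower semicontinuous in $(\pi,q)$, and the constraints define a compact convex set. Hence $C_{k,x}(\cdot,\lambda)$ is convex and lower semicontinuous. It is finite, as $v=0$ shows. It is nonnegative and vanishes at $\pi=1$, so it is nonincreasing. For $\nu\ge0$, let
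$$V_{k,x}(\nu)=\min_{0\le\pi\le1}\{C_{k,x}(\pi,\lambda)+\nu\pi\}\in[0,\nu].$$

**Lemma S1.** *If $\mathbb Ee^{-\xi}\le1$ and $\xi\le M$ with $M\ge0$, then $\mathbb E\xi^2\le(2+M)\mathbb E\xi$.*

*Proof.* Take expectations in $e^{-\xi}-1+\xi\ge\xi^2/\{2+\max(\xi,0)\}$. ∎

The next lemma uses the dual form of a mean minimised over a divergence ball (Honda and Takemura, 2010; Van Parys et al., 2021).

**Lemma S2.** *Let $F$ be the distribution of $Y_k(x)$, with mean $m$, and let $V=V_{k,x}(\nu)$. There are distributions $Q$ and $R$ on the range of $Y_k$, both stochastically no larger than $F$, such that $R\le e^\lambda Q$ and*
$$\mathrm{KL}(F\|Q)\le\nu-V,\qquad \mathrm{KL}(R\|Q)\le\lambda\{m-\mu(R)\}-V.$$

*Proof.* If $F$ is the point mass at $0$, then $V=0$ and we take $Q=R=F$. Otherwise, let $q$ maximise
$$\phi(q)=q+\psi(q),\qquad \psi(q)=\exp\{-\nu+\mathbb E_F\log(e^{\lambda Y}-q)\},$$
over $[0,1]$. If $F(0)>0$, then $\phi'(1-)=-\infty$ and $q<1$. Thus $\psi(q)>0$ in all cases.

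Suppose that $q=0$. Then $\phi'(0)\le0$ gives $\log\mathbb E_Fe^{-\lambda Y}\ge\nu-\lambda m$. Take $Q=F$ and $R(y)\propto e^{-\lambda y}F(y)$. The claims follow from $V\le\nu$.

Suppose that $q>0$, and evaluate $\phi$, $\phi'$ and $\psi$ at $q$. Then $\phi'\ge0$ and $(1-q)\phi'=0$. Put
$$R(y)=\frac{\psi F(y)}{e^{\lambda y}-q}+\phi'\,\mathbf 1\{y=0\},\qquad Q(y)=\frac{e^{\lambda y}R(y)}{\phi}=\frac{\psi F(y)+qR(y)}{\phi},$$
where the first term of $R$ is zero outside the support of $F$. Since $\phi'=1-\psi\,\mathbb E_F(e^{\lambda Y}-q)^{-1}$, both are probability distributions. The ratio $R/F$ is decreasing and any extra mass is at $0$, which gives the stochastic order. Also $\phi=\mathbb E_Re^{\lambda Y}\in[1,e^\lambda]$, so $R\le e^\lambda Q$.

If $\phi'>0$ then $q=1$ and $F(0)=0$, so in all cases $\mathrm{KL}(F\|R)=\nu$. Therefore
$$\mathrm{KL}(F\|Q)=\nu-(\lambda m-\log\phi),\qquad \mathrm{KL}(R\|Q)=\log\phi-\lambda\mu(R).$$
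Finally, $\pi=\psi/\phi$ and $v=\lambda^{-1}\log\phi$ satisfy (1) and have cost $\lambda m-\log\phi-\nu\pi$. Hence $V\le\lambda m-\log\phi$. ∎

### S2 Proof of Proposition 1

Take $1/\varepsilon$ to be an integer at least $6$. Let $d_k=\Delta_k/(1-4\varepsilon)$ and $u_j=1+j\varepsilon$ for $0\le j\le\varepsilon^{-2}$. Since $\varepsilon$ can be arbitrarily small, it suffices to find, eventually, $\pi$ and indices $j_k$ such that, with $\lambda_k=u_{j_k}a/d_k$,
$$|\pi|\le(1+\varepsilon)n,\qquad C_k(\pi,\lambda_k)\le b_k:=(u_{j_k}-1)a\quad(k\in K).$$
Note that $0\le b_k\le a/\varepsilon$. Suppose that there is no such choice along a subsequence.

A *family for $H_k$* is a collection of pairs of distributions $(Q_x,R_x)$, one for each prompt. With $F_x$ now denoting the distribution of $Y_k(x)$, define, for a set $A$ of prompts,
$$I(A)=\sum_{x\in A}\mathrm{KL}(F_x\|Q_x)+\sum_{x\notin A}\mathrm{KL}(R_x\|Q_x),\qquad \Gamma(A)=\sum_{x\notin A}\{\mu(F_x)-\mu(R_x)\}.$$

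*Step 1: duality.* Fix the indices $(j_k)$. If finitely many finite convex functions on a convex set are nowhere all negative, some nontrivial nonnegative combination of them is nonnegative (Rockafellar, 1970, Theorem 21.1). So there are $w_k,\nu_0\ge0$ with
$$\sum_kw_kC_k(\pi,\lambda_k)+\nu_0\{|\pi|-(1+\varepsilon)n\}\ge\bar b:=\sum_kw_kb_k\quad\text{for all }\pi.$$
Taking $\pi=0$ shows that $\sum_kw_k>0$, and we normalise this sum to one. For $\nu=\min\{\nu_0,\bar b/(\varepsilon n)\}$ we have
$$\sum_kw_kC_k(\pi,\lambda_k)+\nu(|\pi|-n)\ge\bar b.$$
This is immediate if $\nu=\nu_0$. Otherwise, multiply the preceding inequality by $\nu/\nu_0$, use $C_k\ge0$ and $\bar b\ge0$, and add $\nu\varepsilon n=\bar b$. With $w_k'=w_k+\varepsilon^3/2$ it follows that
$$\sum_kw_k'\{C_k(\pi,\lambda_k)-b_k\}+\nu(|\pi|-n)\ge-\varepsilon^2a\quad\text{for all }\pi.\tag{S2}$$

Extend each $C_{k,x}$ by zero to $\pi>1$, which preserves convexity. The conjugate of a sum of convex functions with a common domain is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Hence there are $\nu_{k,x}\ge0$ with $\sum_kw_k'\nu_{k,x}=\nu$ and
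$$\min_\pi\Big\{\sum_kw_k'C_{k,x}(\pi,\lambda_k)+\nu\pi\Big\}=\sum_kw_k'V_{k,x}(\nu_{k,x}).$$
Lemma S2, applied with $\lambda_k$ and $\nu_{k,x}$, gives a family for each $H_k$. It satisfies
$$\mathrm{KL}(F_x\|Q_x)\le\nu_{k,x}\le\frac{2a}{\varepsilon^5n}\tag{S3}$$
and $I_k(A)-\lambda_k\Gamma_k(A)\le\sum_{x\in A}\nu_{k,x}-\sum_xV_{k,x}(\nu_{k,x})$.

If $|A|\le n$, minimising (S2) over $\pi$ therefore gives $\sum_kw_k'\{I_k(A)-\lambda_k\Gamma_k(A)+b_k\}\le\varepsilon^2a$. Since $\sum_kw_k'\ge1$, for some $k$ we have, with $j=j_k$,
$$I(A)/a\le1+\varepsilon^2+u_j\{\Gamma(A)/d_k-1\}.\tag{S4}$$

Collect these families over all choices of $(j_k)$. For every $A$ with $|A|\le n$, there is a single $k$ such that, for every $j$, some collected family for $H_k$ satisfies (S4). Otherwise we could choose a failing index $j_k$ for each $k$, contrary to what was just shown.

*Step 2: interpolation.* Fix such an $A$ and $k$, and one such family for each $j$. For $j=0$ use $Q_x=R_x=F_x$, which also satisfies (S4). Let $\gamma_j\ge0$ be the value of $\Gamma(A)/d_k$ for family $j$. Then $\gamma_0=0$, and at the last index (S4) and $I\ge0$ give $\gamma_j\ge1-\varepsilon$.

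Let $j$ be the first index with $\gamma_j\ge1-2\varepsilon$, and choose $t\in(0,1]$ with $(1-t)\gamma_{j-1}+t\gamma_j=1-2\varepsilon$. By (S4),
$$\{(1-t)I^{j-1}(A)+tI^j(A)\}/a\le1+\varepsilon^2+u_j(1-2\varepsilon)-u_{j-1}\le1-\varepsilon+\varepsilon^2.$$
Round $t$ up to a multiple $t'$ of $\varepsilon^7$, and define
$$\begin{aligned}\bar Q_x&=\varepsilon F_x+(1-\varepsilon)\{(1-t')Q_x^{j-1}+t'Q_x^j\},\\ \bar R_x&=\varepsilon F_x+(1-\varepsilon)\{(1-t')R_x^{j-1}+tR_x^j+(t'-t)Q_x^j\}.\end{aligned}$$
By joint convexity of the divergence, (S3) and $\mu(Q_x^j)\le\mu(F_x)$, this family has
$$\begin{aligned}\bar I(A)&\le(1-\varepsilon+3\varepsilon^2)a\le(1-\varepsilon/2)a,\\ \bar\Gamma(A)&\ge(1-\varepsilon)(1-2\varepsilon-\varepsilon^7)d_k\ge(1+\varepsilon)\Delta_k.\end{aligned}\tag{S5}$$
Moreover, $F_x\le\bar Q_x/\varepsilon$, $\log(\bar R_x/\bar Q_x)\le2a/(\varepsilon\Delta_k)$, and $\bar R_x$ is stochastically no larger than $F_x$. As $A$ varies, the number of possible pairs $(k,\bar Q)$ is bounded in terms of $\varepsilon$ alone.

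*Step 3: change of measure.* Run the procedure and let $A$ be its labelled set. By Step 2 there is one pair $(k,\bar Q)$ for which the following event $\mathcal E$ has probability at least a constant $p>0$: the procedure declares, and $A$ is assigned this pair.

Define a second pool $Y'$ as follows. On $A$, let $Y'=Y_k$. Given the history, the outcomes outside $A$ are independent with distributions $F_x$. On $\mathcal E$, couple them independently with $Y'(x)\sim\bar R_x$ so that $Y'(x)\le Y_k(x)$.

Given the history, the differences $Y_k(x)-Y'(x)$ are independent and lie in $[0,1]$. Their sum has mean $\bar\Gamma(A)$ and variance at most $\bar\Gamma(A)$. Regularity gives $\sum_xY_k(x)=D_k+\Delta_k+o_p(\Delta_k)$. By (S5) and Chebyshev's inequality, $\sum_xY'(x)\le D_k$ on $\mathcal E$, outside an event of probability $o(1)$.

The procedure behaves identically on the two pools. Compare the joint distribution of its randomisation and $Y'$ with the one in which the pool is drawn from $\prod_x\bar Q_x$. On $\mathcal E$ the log density is
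$$\ell=\sum_{x\in A}\log\frac{F_x}{\bar Q_x}\{Y'(x)\}+\sum_{x\notin A}\log\frac{\bar R_x}{\bar Q_x}\{Y'(x)\}.$$
The first sum, with each term centred at its divergence, is a martingale with at most $n$ steps. Its variance is $O(a)$ by Lemma S1 and (S3). Given a history in $\mathcal E$, the second sum has variance at most $\{2+2a/(\varepsilon\Delta_k)\}a=o(a^2)$, by Lemma S1 and (S5). Hence $\ell=\bar I(A)+o_p(a)$ on $\mathcal E$.

Thus, with probability at least $p-o(1)$, the procedure declares, $Y'$ satisfies $H_k$ and $\ell\le(1-\varepsilon/4)a$. Under $\prod_x\bar Q_x$, the probability that the pool satisfies $H_k$ and the procedure declares is then at least $\{p-o(1)\}e^{-(1-\varepsilon/4)a}$. This eventually exceeds $\alpha$, which contradicts validity. ∎

### S3 Proof of Theorem 1

We first use a few more labels to turn the inequality of Proposition 1 into one with room to spare.

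**Lemma S3.** *Under the assumptions of Section 3.1, $n\to\infty$. For every $\varepsilon\in(0,1)$ there are a constant $\varsigma>0$ and, eventually, $\pi$, $v_k$ and $\lambda_k=O(a/\Delta_k)$ such that $|\pi|\le(1+\varepsilon)^4n$, every $\pi(x)$ is positive, and*
$$1-e^{-\lambda_kv_k(x)}\le\frac{\pi(x)}{1+\varepsilon}\quad\text{whenever }\pi(x)<1,\tag{S6}$$
$$a+\sum_x\mathbb E\,c\{\pi(x),\zeta_k(x)\}\le(1-\varsigma)\lambda_k\Delta_k.\tag{S7}$$

*Proof.* Let $c_0=\eta^2/36$. Apply Proposition 1 with $\varepsilon'=\varepsilon c_0/2$, and keep the minimising predictions fixed. We make two changes.

First, with $\theta=1+\varepsilon$, replace $\lambda$ by $\theta\lambda$ and $\pi$ by $\pi_\theta=1-(1-\pi)^\theta\le\theta\pi$. This preserves (1), and we claim that $c(\pi_\theta,\theta\zeta)\le\theta c(\pi,\zeta)$. The claim is trivial for $\pi\in\{0,1\}$. Otherwise, by (S1),
$$\partial_\zeta\{c(\pi_\theta,\theta\zeta)/\theta\}=\Big(1+\frac{e^{\theta z}-1}{1-e^{-\theta\zeta}}\Big)^{-1}.$$
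The logarithm of $(e^{\theta z}-1)/|1-e^{-\theta\zeta}|$ has derivative $\{\chi(\theta z)-\chi(-\theta\zeta)\}/\theta\ge0$ in $\theta$. So the absolute value of the displayed derivative is nonincreasing in $\theta$, which proves the claim. The new parameters, with total cost $C$, satisfy
$$(1+\varepsilon)a+C\le(1+\varepsilon')\lambda\Delta.\tag{S8}$$

Let $l=1-e^{-\lambda}$ and $\bar\pi=|\pi|/N$. The floor gives $v\le\pi/l$. Also $1+(e^\zeta-1)/\pi\le e^\lambda(1+l/\pi)$, $\log(1+t)\le\sqrt t$ and $l\le\min(1,\lambda)$. Therefore
$$\lambda Y-c(\pi,\zeta)\le\lambda v+\lambda\pi+\sqrt{\pi l}\le\lambda\big(2\pi/l+\sqrt{\pi/l}\big).$$
By (S8), the expectation of the left side, summed over the prompts, is at least $\lambda(D-\varepsilon'\Delta)\ge\lambda\eta N/2$. Jensen's inequality now gives $\bar\pi\ge c_0l$. Since (S8) also gives $\lambda\ge a/(2N)$, and $N\ge\Delta\to\infty$, we have $|\pi|\to\infty$ and hence $n\to\infty$.

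Second, replace $\pi(x)$ by $\pi'(x)=\min\{1,(1+\varepsilon)\pi(x)+\varepsilon\bar\pi\}$. This gives (S6), positivity and the bound on the sum. If $\pi'=1$, the cost is zero. Otherwise the new odds satisfy $\kappa'\ge(1+\varepsilon)\kappa+\varepsilon c_0l$. As $1-e^{-\zeta}\le l$,
$$1-e^{-\zeta}+\kappa'\ge(1+\varepsilon c_0)(1-e^{-\zeta}+\kappa).$$
By (S1), the cost is divided by at least $1+\varepsilon c_0$. With (S8), this gives (S7) with $1-\varsigma=(1+\varepsilon')/(1+\varepsilon c_0)$. Both changes of $\pi$ are the same for every $k$. ∎

Take the parameters of Lemma S3, and label the prompts with $\pi(x)=1$ at time zero. For a clock test, let $\zeta_x(s)=\lambda\{Y(x)-v_x(s)\}$ and
$$\xi_x=\int_0^{\tau(x)\wedge1}\zeta_x(s)\,ds-\mathbf 1\{0<\tau(x)\le1\}\log\Big[1+\frac{\zeta_x\{\tau(x)\}}{\rho_x\{\tau(x)\}}\Big].$$
The $\xi_x$ are independent. Given $Y(x)$, $e^{-\xi_x}$ is the likelihood ratio of a clock with hazard $\rho_x+\zeta_x$ to one with hazard $\rho_x$, so it has mean one. Also
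$$\mathbb E[\xi_x\mid Y(x)]=\int_0^1S_x\{\zeta_x-\rho_x\log(1+\zeta_x/\rho_x)\}\,ds.\tag{S9}$$

*A sufficient condition.* We claim that the test rejects with probability tending to one if, uniformly in $x$,
$$\xi_x\le\lambda+O(1),\qquad \mathbb E\xi_x\le\{1+o(1)\}\,\mathbb E\,c\{\pi(x),\zeta(x)\}.\tag{S10}$$

Let $L$ be the product of $B/\rho_U$ over the rings, multiplied by $\exp\{-\int(B-\rho_U)\,ds\}$. Both run until time one, a read-off or the exhaustion of the pool. This is the likelihood ratio for multiplying all hazards by the predictable factor $B/\rho_U$, so $\mathbb EL\le1$.

Put $T=\sum_xY(x)$. A read-off is a rejection, and exhaustion leads to one when $T>D$, which has probability tending to one. In the remaining case, (3) and the identity $B-\rho_U=\sum_{x\in U}\zeta_x-\lambda(T-D)$ give, at time one,
$$\log W=\lambda(T-D)-\sum_x\xi_x-\log L.$$
Here $T-D=\Delta+o_p(\Delta)$. By Lemma S1, (S7) and (S10), the variance of $\sum_x\xi_x$ is $O\{(1+\lambda)\lambda\Delta\}$. This is $o\{(\lambda\Delta)^2\}$, because $\lambda\Delta\ge a\to\infty$ and $\Delta\to\infty$. By Markov's inequality, $\log L\le\varsigma a/2$ with probability tending to one. On that event (S7) gives $\log W\ge a+\varsigma\lambda\Delta/2-o_p(\lambda\Delta)$, which proves the claim.

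It remains to choose clocks that satisfy (S10) for the prompts with $\pi=\pi(x)<1$.

*Part (a).* Use the clock (4), for which $\rho_x=z$ and $\int_0^1S_x=1-\pi$. By (S6) and convexity, $\lambda v\le z/(1+\varepsilon)$. So the clock is admissible and the first part of (S10) holds. The derivative of (S9) in $\zeta$ is
$$(1-\pi)\Big(1-\frac z{z+\zeta}\Big).$$
Since $(e^t-1)/t$ increases, $z/(z+\zeta)$ lies between $1$ and $(e^z-1)/(e^{z+\zeta}-1)$. Comparison with (S1) shows that (S9) is at most $c(\pi,\zeta)$. The clock depends only on $\pi$, so it serves every $k\in K$.

*Part (b).* Here $\lambda\to0$. Use $S_x(s)=1/(1+\kappa s)$ and $v_x(s)=v(x)$. This clock depends only on $\pi$, labels $x$ with probability $\pi$, and has $\rho_x(s)=\kappa/(1+\kappa s)\ge\pi$. By (S6), $\lambda v\le e^\lambda\pi/(1+\varepsilon)$, so eventually $1-\lambda v/\rho_x\ge\varepsilon/3$. This gives admissibility and the first part of (S10). The derivatives of (S9) and of $c$ in $\zeta$ are, respectively,
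$$\int_0^1\frac{\zeta\,ds}{\zeta+\kappa(1+s\zeta)}\qquad\text{and}\qquad\frac{\zeta}{\zeta+\kappa\chi(\zeta)}.$$
The first denominator equals $\kappa(1+\zeta/\rho_x)\ge\kappa\varepsilon/3$. The second is positive and differs from it by at most $\kappa\lambda$. Hence (S9) is at most $(1+3\lambda/\varepsilon)c(\pi,\zeta)$.

*Part (c).* For $y\in\{0,1\}$, let $\Lambda_y=\{1-(1-\pi)e^{-\lambda(y-v)}\}/\pi$. Then $\Lambda_0<\Lambda_1$, and $\varepsilon/(1+\varepsilon)\le\Lambda_0\le1\le\Lambda_1<1/\pi$ by (S6). Define
$$\Pi(s)=\frac{1-e^{-\lambda s}}{\Lambda_1-\Lambda_0e^{-\lambda s}},\qquad h_\Lambda(s)=\frac{\Lambda\Pi'(s)}{1-\Lambda\Pi(s)}.$$
The function $\Pi$ increases from $\Pi(0)=0$ to $\Pi(1)=\pi$. The function $h_\Lambda$ is the hazard of a clock with distribution function $\Lambda\Pi$, and it increases in $\Lambda$. The identity $1-\Lambda_1\Pi=e^{-\lambda s}(1-\Lambda_0\Pi)$ gives $h_{\Lambda_1}=h_{\Lambda_0}+\lambda$.

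Take $S_x=1-\Pi$ and $v_x=(h_1-h_{\Lambda_0})/\lambda\in[0,1]$. When $Y(x)=y$, we have $\rho_x+\zeta_x=h_{\Lambda_y}>0$. So $e^{-\xi_x}$ equals $\Lambda_y$ if $x$ is labelled, and $(1-\pi\Lambda_y)/(1-\pi)=e^{-\lambda(y-v)}$ otherwise. This gives the first part of (S10). It also gives $\mathbb E[\xi_x\mid Y(x)=y]=\mathrm{kl}(\pi,\pi\Lambda_y)=c\{\pi,\lambda(y-v)\}$.

*Number of labels.* The number of clocks that ring by time one is a sum of independent indicators. In (b) and (c) its mean is at most $(1+\varepsilon)^4n$. In (a) its mean is at most $(1+\varepsilon)^4N\omega(n/N)$, because $\omega$ is concave and increasing with $\omega(0)=0$. Since $n\to\infty$, the number exceeds $1+\varepsilon$ times these bounds with probability tending to zero. Stop labelling at that budget and rename $\varepsilon$. ∎

### S4 Proof of Proposition 2

A *completion* of a history is a random pool that agrees with the labels and always satisfies $H_+$. Suppose that we choose one at each history where we can. Let $R_x$ be its marginal at an unlabelled prompt $x$, and let $P_x$ be the actual conditional distribution of $Y(x)$ given the history.

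**Lemma S4.** *For any joint distribution of the outcomes and any betting procedure, with probability at least $1-e^{-u}$,*
$$\log W\le u+\sum_{\text{new labels so far}}\log\frac{P_X}{R_X}\{Y(X)\}$$
*at all draws up to the first history without a chosen completion.*

*Proof.* The supermartingale inequality for the next draw holds under every pool in the support of the completion, so it holds after averaging over the completion. The next wealth depends on the pool only through the next label. Its expectation is therefore at most the current wealth when a new label at $x$ is drawn from $R_x$. Hence $W\prod(R_X/P_X)\{Y(X)\}$, stopped at the first history without a completion, is a nonnegative supermartingale under the actual distribution. Apply Ville's inequality. ∎

We can fill $M$ prompts so that each has marginal $R$ and their sum is at most $M\mu(R)+1$. To do so, assign in random order the quantiles of $R$ at $(i-t)/M$, $i=1,\dots,M$, where $t$ is uniform on $(0,1)$. The sum has mean $M\mu(R)$ and varies by at most one with $t$.

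Let $d(s)=(\delta-sm)/(1-s)$, which is positive on $[0,g]$, and take $\varepsilon$ small. After $j$ new labels, fill the remaining prompts with marginal $R_j=(1-\varepsilon)R_j'+\varepsilon F$, where $R_j'$ attains $J\{d(j/N)-2\varepsilon\}$. Then $\mu(R_j)\le d(j/N)-\varepsilon$.

The successive new labels are independent with distribution $F$, whatever the design. Their partial sums are $jm+o_p(N)$, uniformly in $j\le gN$. The filled pool therefore has total at most $N\delta-(1-g)N\varepsilon+o_p(N)$. With probability tending to one it is a completion for every $j\le gN$, and in particular there is no read-off.

The terms $\log(F/R_j)$ are bounded and independent, with means between $0$ and $J\{d(j/N)-2\varepsilon\}$. The function $J$ is convex and finite on $(0,\infty)$, and so continuous. Lemma S4 and Kolmogorov's inequality give
$$\sup\log W\le N\int_0^gJ\{d(s)-2\varepsilon\}\,ds+o_p(N).$$
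For small $\varepsilon$ the integral is less than $b$. ∎

### S5 Proof of Theorem 2

Use the one-shot test with $\pi(x)=f$ and a constant $v$, and abandon it if $|A|>fN+N^{2/3}$. In the cases below, the law of large numbers shows that $N^{-1}\log E$ converges in probability to
$$b_0=\lambda(v-\delta)+f\,\mathbb E_F\log\{1+(e^\zeta-1)/f\}.$$
By Proposition 2, the problem separates $f$ from $g$ whenever $gm<\delta<m$ and $G(g)<b<b_0$.

*Parts (a) and (c).* Fix $s_0\in(0,f)$ and $g\in(f,1)$, and let $\beta$ and $y_0$ be small positive numbers. Take $\mathcal Y=\{0,y_0,1\}$. Let $F$ put mass $p=\beta y_0/(1-y_0)$ at $1$ and the rest at $y_0$. Then $m=y_0(1+\beta)$. Take $\delta=y_0(1+\beta s_0)$, so that $gm<\delta<m$ for small $\beta$.

With $z=-\log(1-f)$, the choices $v=y_0$ and $\lambda=z/y_0$ satisfy (1). Since $1+(e^\zeta-1)/f\ge e^\zeta$ for $\zeta\ge0$,
$$b_0\ge-z\beta s_0+fp\lambda(1-y_0)=\beta z(f-s_0).\tag{S11}$$

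For $0<t\le1$, let $R$ put masses $t(1-\sqrt{y_0})$ at $y_0$ and $ty_0^{3/2}$ at $1$, and the rest at $0$. Its mean is $ty_0$. As $y_0\to0$, $\mathrm{KL}(F\|R)=-\log t+o(1)$, uniformly in $t$. Since $d(s)/y_0=1-\beta(s-s_0)/(1-s)$, taking $t=\min\{1,d(s)/y_0\}$ gives
$$\limsup_{y_0\to0}G(g)\le\beta\,\Theta(g)+O(\beta^2),\tag{S12}$$
where
$$\Theta(g)=\int_{s_0}^g\frac{s-s_0}{1-s}\,ds=(1-s_0)\log\frac{1-s_0}{1-g}-(g-s_0).$$

For (a), take $1-s_0=(1-f)z/f$, which gives $s_0\in(0,f)$. Then $1-\omega(f)=(1-s_0)(1-f)$, and
$$\Theta\{\omega(f)\}=(1-s_0)(z-f)=z(f-s_0).$$
So $\Theta(g)<z(f-s_0)$ for $g<\omega(f)$. By (S11) and (S12), $G(g)<b_0$ when $\beta$ and then $y_0$ are small enough.

For (c), note that $\Theta(f)=O\{(f-s_0)^2\}$ as $s_0\uparrow f$. Choose $s_0$ and then $g>f$ so close to $f$ that $\Theta(g)<\vartheta z(f-s_0)$. For small $\beta$ and $y_0$ there is $b<b_0$ with $G(g)<\vartheta b$. Apply Proposition 2 with $\vartheta b$ in place of $b$.

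*Part (b).* Fix $\lambda>0$. Let $q$ be the largest number in $(0,1]$ with $f\,\mathbb E_F(1-qe^{-\lambda Y})^{-1}\le1$. Put $Q(y)=fF(y)/(1-qe^{-\lambda y})$ on the support of $F$, and put any remaining mass at $0$. There is remaining mass only if $q=1$ and $F(0)=0$. Define $v$ by $e^{\lambda v}=q/(1-f)$. Then
$$R:=\frac{Q-fF}{1-f}=e^{-\zeta}Q,\qquad \frac FR=1+\frac{e^\zeta-1}f\ \text{ on the support of }F.$$
Since $R$ and $Q$ both have mass one, $v\in[0,1]$. The floor (1) holds because $q\le1$.

Take $\delta=\mu(Q)=fm+(1-f)\mu(R)$. As $R$ is a negative exponential tilt of $Q$, we have $0<\mu(R)<\delta$, and so $fm<\delta<m$. The tilt vanishes as $\lambda\to0$, so then $\delta\to m$. Since $\lambda(v-\delta)=\mathbb E_Q\log(R/Q)$,
$$b_0=f\,\mathrm{KL}(F\|Q)+(1-f)\,\mathrm{KL}(R\|Q).$$

For $0\le s\le f$, let $R_s=(Q-sF)/(1-s)$, which has mean $d(s)$. The function $s\,\mathrm{KL}(F\|Q)+(1-s)\mathrm{KL}(R_s\|Q)$ vanishes at $s=0$ and has derivative $\mathrm{KL}(F\|R_s)$. Hence
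$$b_0=\int_0^f\mathrm{KL}(F\|R_s)\,ds\ge G(f).$$

The inequality is strict. Suppose that $R=R_f$ attained $J\{d(f)\}$. Perturbing it on three support points of $F$, with its mass and mean fixed, would show that $F/R$ is affine on these points. But $F/R$ is strictly convex. So $\mathrm{KL}(F\|R_s)>J\{d(s)\}$ at $s=f$, and by continuity also near $f$. Thus $G(f)<b_0$, and some $g>f$ has $gm<\delta$ and $G(g)<b_0$. ∎

### S6 Proof of Proposition 3

Draw $\lceil a/(2\gamma)\rceil$ pairs independently and uniformly, and declare if each has sum one. In a null pool at most a proportion $1-2\gamma$ of the pairs have sum one, so the test is valid. It always declares under the stated distribution.

Now consider a betting procedure with budget $n=a/(16\gamma^2)=o(N)$. Complete a history by giving the unlabelled partner of each labelled prompt the opposite outcome, and by filling the untouched pairs with marginal $\mathrm{Bernoulli}(1/2-2\gamma)$. The total is at most $n+N(1/2-2\gamma)+1$, which is at most $D$ for large $N$. In particular there is no read-off.

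In Lemma S4, the second label of a pair contributes zero. The first labels contribute bounded independent terms with mean $-\frac12\log(1-16\gamma^2)\le11\gamma^2$. Hence $\sup\log W\le11a/16+o_p(a)$. ∎
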